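# NEAREST NEIGHBOR ESTIMATION IN HILBERT SPACE: THE EXACT CONDITION FOR GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-nearest neighbor rule is studied for estimating a parameter $\theta\in\mathbb R^p$, under squared-error loss, from an observation $X$ in a separable Hilbert space. No continuity of the conditional moments is assumed. Let $X$ be Gaussian and not constant, and let $d$ be the supremum of the number of covariance eigenvalues in an interval $(s,2s]$. It is shown that the conditional risk converges to $(1+1/k)R^*$ for every bounded $\theta$, $R^*$ being the Bayes risk, if and only if $d$ is finite. The convergence then holds with probability one, and it persists if $X$ merely has a density with respect to a countable mixture of such Gaussian measures. For Gaussian $X$ it extends, in the mean, to square-integrable $\theta$.

For Brownian motion in $L_2[0,1]$, by contrast, there is a binary parameter with $R^*=0$ whose risk converges in probability to a value near one whenever $k_n/n\to0$. Both results come from an analysis showing that the constant in Stone's geometric lemma, for a Gaussian measure, is exponential in $d$ whatever the dimension of the space.

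## I. INTRODUCTION

### I.1 A Description of the Problem

A statistician must often guess a parameter from an observation which is an entire curve, such as a waveform or a temperature record. Let $H$ be a real separable Hilbert space, and let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\ldots$ be independent and identically distributed in $H\times\mathbb R^p$. Write $\mu$ for the distribution of $X$, $D_n$ for the first $n$ data pairs, and $m(x)=E(\theta\mid X=x)$.

Let $(X_{(j)},\theta_{(j)})$ be the pair in $D_n$ whose observation is $j$th closest to $x$. Ties, which will have probability zero, are broken by index. The k-nearest neighbor estimate and its conditional risk are

$$\hat\theta_n(x)=\frac1k\sum_{j=1}^k\theta_{(j)},\qquad L_n=E\{\|\theta-\hat\theta_n(X)\|^2\mid D_n\}=R^*+\int\|\hat\theta_n-m\|^2d\mu, \tag{1.1}$$

where the norm on $\mathbb R^p$ is Euclidean and $R^*=E\|\theta-m(X)\|^2$. The integer $k=k_n$ is nonrandom and may be constant.

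### I.2 Dimension and Continuity

Cover [1] found the limit of $EL_n$ for fixed $k$. Penrod and Wagner [2, Theorem 3] treated a single growing data set and proved that

$$L_n\to(1+1/k)R^* \tag{1.2}$$

in probability. They assume that $X$ has a density in a finite-dimensional space, that $\theta$ is bounded, and that the first two conditional moments are continuous with probability one. Later work showed that nearest neighbor rules in Euclidean space need no continuity. See Stone [3], Devroye [4] and, for convergence with probability one, Devroye, Györfi, Krzyżak and Lugosi [5]. Kumari and Pestov [6] treat discrimination in metric spaces of sigma-finite Nagata dimension, a class which excludes infinite-dimensional Hilbert space.

In infinite dimensions the rule can fail (Cérou and Guyader [7]). The standard sufficient condition for bounded parameters is that averages over small balls converge almost everywhere; see, for example, [8]. Tišer [9] proved this for Gaussian measures whose eigenvalues satisfy $\lambda_{i+1}\le\lambda_i i^{-\alpha}$ with $\alpha>5/2$. Under geometric decay, Preiss and Tišer [10] obtained convergence in measure for balls of a common radius. As noted in [11], such a result does not control radii which depend on the query, as nearest neighbor radii do. In the other direction, Preiss [12] and Preiss, Riss and Tišer [13] constructed special Gaussian measures for which differentiation fails.

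Most recently, Györfi, Pestov, Walk and Weiss [11] gave consistency criteria in terms of the distribution of the selected neighbors. They ask which distributions of curves in $L_2[0,1]$ satisfy their criterion.

### I.3 Discussion of Results

Throughout, a Gaussian measure $\gamma$ on $H$ is assumed not to be a point mass. Its positive covariance eigenvalues, finite or infinite in number, are $\lambda_1\ge\lambda_2\ge\cdots$. Define

$$d(\gamma)=\sup_{s>0}\#\{i:s<\lambda_i\le2s\}. \tag{1.3}$$

Call a probability measure $\mu$ *admissible* if it is a finite or countable sum $\sum_jh_j\gamma_j$, with $h_j\ge0$, $\gamma_j$ Gaussian and $d(\gamma_j)<\infty$. Every distribution with a density on a Euclidean space is admissible.

Theorem 2 shows that if $\mu$ is admissible, $\theta$ is bounded and $k_n/n\to0$, then

$$L_n-(1+1/k_n)R^*\to0\quad\text{w.p.1}. \tag{1.4}$$

For Euclidean distance and loss this contains Theorems 1, 3 and 4 of [2]. What is new is the infinite-dimensional case. Theorem 3 gives convergence in the mean for square-integrable $\theta$ when $\mu=\gamma$ and $d(\gamma)<\infty$. Theorem 4 shows that for every Gaussian measure with $d(\gamma)=\infty$, (1.2) fails for some binary parameter. The condition $d(\gamma)<\infty$ is therefore exact, and the question in [11] is answered for Gaussian curves.

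Chapter II contains the geometry. It uses exponential tilting in the manner of Bahadur and Ranga Rao [14], a standard method for small balls [15]. The failure in Theorem 4 is a form of the "hub" effect, in which points unusually near the mean are chosen as neighbors too often [16]. Chapter III passes to the risk by adapting arguments from [3] and [5].

## II. THE NEIGHBORS OF A GAUSSIAN OBSERVATION

### II.1 Preliminary Remarks

Spheres have measure zero under a Gaussian measure, and hence under an admissible one. For such a measure $\mu$ and $0<t<1$, let $B_\mu(x,t)$ be the smallest closed ball with center $x$ and mass $t$. For $x$ in the support, its radius tends to zero with $t$. Write $B=B_\gamma$ and define

$$\Gamma(\gamma)=\sup_{y\in H,\ 0<t<1}\ t^{-1}\gamma\{x:y\in B(x,t)\}. \tag{2.1}$$

In Euclidean space, Stone's covering by cones bounds $\Gamma$ in terms of the dimension (see [11]). By Fubini's theorem, for $f\ge0$,

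$$\int\frac1t\int_{B(x,t)}f\,d\gamma\ \gamma(dx)\le\Gamma\int f\,d\gamma. \tag{2.2}$$

In particular $\Gamma\ge1$.

In this chapter $c$ and $C$ denote positive absolute constants which may change from line to line, and $g_1,g_2,\ldots$ are independent standard normal variables.

**Lemma 1:** Let $W=\sum_i[\alpha_i(g_i^2-1)+\xi_ig_i]$, where $|\alpha_i|\le1$ and $0<\sigma^2=\sum_i(2\alpha_i^2+\xi_i^2)<\infty$. Then, for every real $u$,

$$E\{e^{-(W-u)/2}I_{[W\ge u]}\}\le\frac C\sigma,\qquad E\{e^{-W}I_{[W\ge0]}\}\ge\frac c{1+\sigma}. \tag{2.3}$$

**Proof:** For a finite sum, integration by parts gives $E\,Wf(W)=E\,Kf'(W)$ for bounded Lipschitz $f$, where

$$K=\sum(\alpha_ig_i+\xi_i)(2\alpha_ig_i+\xi_i).$$

Stein's inequality [17] states that such an identity implies $|P\{W\le u\}-\Phi(u/\sigma)|\le E|K-\sigma^2|/\sigma^2$, with $\Phi$ the standard normal distribution function. Here $EK=\sigma^2$ and $\operatorname{Var}K=\sum(8\alpha_i^4+9\alpha_i^2\xi_i^2)\le9\sigma^2$. Hence

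$$\sup_u|P\{W\le u\}-\Phi(u/\sigma)|\le3/\sigma,$$

and this passes to infinite sums. Every interval of length one thus has probability at most $7/\sigma$, which gives the first inequality. If $\sigma\ge35$ we also get $P\{0\le W\le35\}\ge1/\sigma$, which gives the second.

Suppose $\sigma<35$. The fourth cumulant of $W$ is $48\sum(\alpha_i^4+\alpha_i^2\xi_i^2)\le12\sigma^4$, so $EW^4\le15\sigma^4$. By Hölder's inequality, $(E|W|)^2\ge\sigma^2/15$. Since $E|W|=2EW^+\le2\sigma P\{W\ge0\}^{1/2}$, we have $P\{W\ge0\}\ge1/60$. Chebyshev's inequality now gives $P\{0\le W\le385\}\ge1/60-1/121$, which proves the lemma.

For the rest of the chapter we take $\gamma$ to be centered with support $H$. Nothing is lost, since projecting $y$ onto the support can only enlarge the set in (2.1), up to a null set. Let $e_i$ be orthonormal eigenvectors and put $x_i=\langle x,e_i\rangle/\sqrt{\lambda_i}$. Then $\|x\|^2=\sum\lambda_ix_i^2$, and under $\gamma$ the $x_i$ are independent standard normal. For $\beta>0$ define

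$$a_i=\frac{\beta\lambda_i}{1+\beta\lambda_i},\qquad b_i=a_i(1-a_i),\qquad N(\beta)=\sum a_i^2,\qquad V(\beta)=\sum b_i^2\le N(\beta).$$

We have $\beta\,\partial a_i/\partial\beta=b_i$. Multiplying $\beta$ by $\rho\ge1$ increases $a_i$, and changes each of $a_i$ and $b_i$ by a factor of at most $\rho$. Since $b_i\le\min\{\beta\lambda_i,1/(\beta\lambda_i)\}$, summing over dyadic intervals gives

$$\sum b_i\le4d(\gamma). \tag{2.4}$$

We will several times reweight independent normal coordinates by $\exp\sum q_i$, where $q_i$ is a quadratic polynomial in the $i$th coordinate and $e^{q_i}$ is integrable. The coefficients will be absolutely summable, because $\sum\lambda_i<\infty$. The tail products then tend to one in $L_1$, so the reweighting can be computed one coordinate at a time.

Let $Q_{\beta,x}$ be the probability measure proportional to $e^{-\beta\|x-y\|^2/2}\gamma(dy)$. Its density with respect to $\gamma$ is $e^{\ell_\beta(x,y)}$, where

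$$\ell_\beta(x,y)=\frac12\sum\Big[-\log(1-a_i)+a_ix_i^2-\frac{a_i}{1-a_i}(x_i-y_i)^2\Big]. \tag{2.5}$$

Under $Q_{\beta,x}$ we may write $y_i=a_ix_i+\sqrt{1-a_i}\,g_i$. Substitution gives $\ell_\beta=J_\beta(x)+W$, where

$$J_\beta(x)=\frac12\sum[-\log(1-a_i)-a_i+a_i^2x_i^2],\qquad W=\sum\Big[-\frac{a_i}2(g_i^2-1)+a_i\sqrt{1-a_i}\,x_ig_i\Big].$$

The variance of $W$ is

$$\sigma_\beta^2(x)=\tfrac12N(\beta)+\sum a_ib_ix_i^2=\beta\,\frac{\partial J_\beta(x)}{\partial\beta}. \tag{2.6}$$

The mean of $\|x-y\|^2$ under $Q_{\beta,x}$ is $r_\beta^2(x)=\sum\lambda_i[(1-a_i)+(1-a_i)^2x_i^2]$, which decreases strictly and continuously to zero as $\beta\to\infty$. From (2.5),

$$\ell_\beta(x,y)-J_\beta(x)=\frac\beta2\big(r_\beta^2(x)-\|x-y\|^2\big)=\beta\,\frac{\partial\ell_\beta(x,y)}{\partial\beta}. \tag{2.7}$$

Let $S_\beta(x)$ be the closed ball with center $x$ and radius $r_\beta(x)$.

**Lemma 2:** For all $x\in H$ and $\beta>0$,

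$$\frac{c\,e^{-J_\beta(x)}}{1+\sigma_\beta(x)}\le\gamma(S_\beta(x))\le e^{-J_\beta(x)}.$$

**Proof:** By (2.7), $S_\beta(x)=\{W\ge0\}$. Hence, for $f\ge0$,

$$\int_{S_\beta(x)}f\,d\gamma=e^{-J_\beta(x)}\int f\,e^{-W}I_{[W\ge0]}\,dQ_{\beta,x}. \tag{2.8}$$

Take $f=1$ and apply Lemma 1.

### II.2 The Selection of Atypical Points

If $x$ is drawn from $\gamma$ and $y$ from $Q_{\beta,x}$, then $y_i$ has variance $1-b_i$. When $V(\beta)$ is large, this deficit distinguishes $y$ from a typical point. The next lemma proves the same for actual balls. Put $\bar J(\beta)=\int J_\beta\,d\gamma>0$.

**Lemma 3:** For each $\beta_*>0$, with $V=V(\beta_*)$, there is a Borel set $F$ such that $\gamma(F)\le e^{-V/256}$ and

$$\int\frac{\gamma(B(x,t)\setminus F)}t\,\gamma(dx)\le\frac CV\qquad\text{whenever }\ \bar J(\beta_*)\le\log\frac1t\le\bar J(2\beta_*). \tag{2.9}$$

**Proof:** Write $b_i^*$ and $N$ for the values at $\beta_*$, and set

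$$T(y)=\sum b_i^*(y_i^2-1),\qquad F=\{T\le-V/8\}.$$

For $s>0$,

$$\log\int e^{-sT}d\gamma=\sum[sb_i^*-\tfrac12\log(1+2sb_i^*)]\le s^2V.$$

The choice $s=1/16$ gives the bound on $\gamma(F)$. In proving (2.9) we may assume that $V$, and hence $N$, exceeds a large absolute constant.

Let $I=[\beta_*/2,4\beta_*]$. On $I$ we have $N/4\le N(\beta)\le16N$ and $b_i\ge b_i^*/4$. Put $G(\beta)=\sum b_i^*a_i^2(x_i^2-1)$. Call $x$ *good* if

i) $\sigma^2_{\beta_*}(x)\le3N$, so that $\sigma_\beta^2(x)\le48N$ on $I$;

ii) $|J_\beta(x)-\bar J(\beta)|\le N/24$ at both endpoints of $I$;

iii) $\sum(b_i^*)^2x_i^2\le2V$;

iv) $\sup_I|G|\le V/16$.

Each condition fails with probability at most $C/V$, by Chebyshev's inequality. Indeed, the variable in i) has mean at most $3N/2$ and variance at most $2N$. In ii), $J_\beta$ has variance at most $8N$. The sum in iii) has mean $V$ and variance at most $2V$. For iv), both $G(\beta)$ and $\beta G'(\beta)$ have $L_2(\gamma)$ norm at most $\sqrt{2V}$, so the supremum has norm at most $(1+\log8)\sqrt{2V}$.

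Fix a good $x$. By (2.6), each doubling of $\beta$ within $I$ raises $\bar J$ by at least $N/12$. Lemma 2 therefore gives

$$\gamma(S_{4\beta_*}(x))\le t\le\frac{c\,t\,e^{N/24}}{1+7\sqrt N}\le\gamma(S_{\beta_*/2}(x)).$$

Thus $B(x,t)=S_\beta(x)$ for some $\beta\in I$, and for this $\beta$ we have $t\ge c\,e^{-J_\beta(x)}/\sqrt N$.

Let $s=1/320$. Under the probability measure proportional to $e^{sT}Q_{\beta,x}$, the $y_i$ are independent normal with variances between $1-a_i$ and $2(1-a_i)$. Under that measure $W$ is a constant plus a sum as in Lemma 1, with $a_i/2\le|\alpha_i|\le a_i$. Its variance is at least $N/8$. Since $e^{s(T+V/8)}\ge1$ outside $F$, (2.8) and (2.3) yield

$$\frac{\gamma(B(x,t)\setminus F)}t\le Ce^{sV/8}\int e^{sT}dQ_{\beta,x}. \tag{2.10}$$

With $u_i=2sb_i^*(1-a_i)\le1/2$, the logarithm of the last integral is

$$\sum\Big[-sb_i^*-\tfrac12\log(1-u_i)+\frac{sb_i^*a_i^2x_i^2}{1-u_i}\Big]\le sG(\beta)-s\sum b_i^*b_i+s^2\sum(b_i^*)^2(2+4x_i^2).$$

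Here we used $-\log(1-u)\le u+u^2$ and $(1-u)^{-1}\le1+2u$. The right side is at most $-3sV/16+10s^2V$. So (2.10) is at most $Ce^{-V/10240}$ for every good $x$. The integrand in (2.9) never exceeds one, and the lemma follows.

### II.3 Bounds on the Overlap of Balls

**Theorem 1:** There are positive absolute constants $c$ and $C$ such that, for every Gaussian measure $\gamma$ on $H$,

$$c\,e^{c\,d(\gamma)}\le\Gamma(\gamma)\le Ce^{7d(\gamma)}.$$

In particular, $\Gamma(\gamma)$ is finite if and only if $d(\gamma)$ is finite.

**Proof:** If $(s,2s]$ contains $q$ eigenvalues, then $V=V(1/s)\ge4q/81$. Lemma 3 and (2.2) give $1-C/V\le\Gamma e^{-V/256}$. Together with $\Gamma\ge1$, this proves the lower bound.

Now let $d=d(\gamma)<\infty$. Fix $y$ and $t$, and let $A=\{x\ne y:y\in B(x,t)\}$. We must show that $\gamma(A)\le Ce^{7d}t$. Put $\beta_0=1/\lambda_1$.

First consider the points $x\in A$ with $\|x-y\|\ge r_{\beta_0}(x)$. They satisfy $\gamma(S_{\beta_0}(x))\le t$. By Lemma 2 and Markov's inequality, their measure is at most

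$$Ct\int(1+\sigma_{\beta_0})e^{J_{\beta_0}}d\gamma.$$

At $\beta_0$ every $a_i$ is at most $1/2$, so $N(\beta_0)\le\sum b_i\le4d$. Consequently $\int\sigma_{\beta_0}^2d\gamma\le6d$, and

$$\int e^{2J_{\beta_0}}d\gamma=\prod\frac{e^{-a_i}}{(1-a_i)\sqrt{1-2a_i^2}}\le e^{3N(\beta_0)}\le e^{12d}.$$

By the Schwarz inequality these points have measure at most $C\sqrt d\,e^{6d}t$.

For every other $x\in A$ there is a unique $\beta(x)>\beta_0$ with $r_{\beta(x)}(x)=\|x-y\|$. Define a grid by

$$s_j=\sqrt{N(\beta_j)},\qquad h_j=\frac1{10s_j},\qquad\beta_{j+1}=\beta_je^{h_j},\qquad j\ge0.$$

The $s_j$ increase, $s_j\ge1/2$ and $h_j\le1/5$. Also $\beta_j\to\infty$, since otherwise the $h_j$ would be bounded below. Let $A_j$ be the part of $A$ on which $\beta_j\le\beta(x)<\beta_{j+1}$.

Fix $j$, evaluate $a_i$ and $b_i$ at $\beta_j$, and write

$$\ell(x)=\ell_{\beta_j}(x,y),\qquad U(x)=\sum b_ix_i^2,\qquad Z(x)=J_{\beta_j}(x)-J_{\beta_j}(y)=\tfrac12\sum a_i^2(x_i^2-y_i^2).$$

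Let $x\in A_j$ and $\beta_j\le\beta\le\beta(x)$. By (2.6), $\sigma_\beta^2(x)\le s_j^2+2U$. By (2.7), the function $w=\ell_\beta(x,y)-J_\beta(x)$ is nonnegative on this interval and vanishes at $\beta(x)$. Its derivative with respect to $\log\beta$ is $w-\sigma_\beta^2\ge-\sigma_\beta^2$. Hence $0\le w\le h_j(s_j^2+2U)$. Since $w$ is itself the derivative of $\ell_\beta$ with respect to $\log\beta$, we obtain

$$0\le\ell-J_{\beta_j}(x)\le s_j+U,\qquad J_{\beta(x)}(x)\le\ell+h_j^2(s_j^2+2U)\le\ell+0.01+0.08U. \tag{2.11}$$

Also $1+\sigma_{\beta(x)}(x)\le Cs_je^{0.02U}$. Because $\gamma(S_{\beta(x)}(x))\le t$, Lemma 2 shows that, for an absolute constant $C_0$,

$$\Lambda:=\ell+U/10-u_j\ge0\ \text{ on }A_j,\qquad\text{where }\ u_j=-\log(C_0s_jt). \tag{2.12}$$

Put $v_j=J_{\beta_j}(y)-u_j$ and $z_j=|v_j|/s_j$. These numbers do not depend on $x$. We have

$$\Lambda=v_j+Z+(\ell-J_{\beta_j}(x))+U/10,$$

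so (2.11) gives $z_j\le1+2\Lambda+2|Z|+4U$ on $A_j$. Therefore, on $A_j$,

$$1=e^{-u_j}e^{-\Lambda}e^{\ell+U/10}\le Cs_jt\,e^{-z_j/40}\,e^{-\Lambda/2}\,e^{\ell+U/5+|Z|/10}.$$

Writing $\nu_\delta=e^{\ell+U/5+\delta Z}\gamma$, we conclude that

$$\gamma(A_j)\le Cs_jt\,e^{-z_j/40}\sum_{\delta=\pm1/10}\int e^{-\Lambda/2}I_{[\Lambda\ge0]}\,d\nu_\delta. \tag{2.13}$$

We next compute $\nu_\delta$ in one coordinate, omitting the index $i$. Let

$$\kappa=1+\tfrac25(1-a)+\delta a\in[0.9,1.4],\qquad q=1-\kappa b\in[0.65,1].$$

The density of this factor with respect to Lebesgue measure is

$$\frac1{\sqrt{2\pi(1-a)}}\exp\Big\{-\frac{qx^2-2axy+ay^2}{2(1-a)}-\frac{\delta a^2y^2}2\Big\}.$$

It is a multiple of a normal density with variance $(1-a)/q$. Completing the square, its mass is

$$q^{-1/2}\exp\Big\{-\frac{by^2}{2q}\Big[1-\tfrac25a+\delta a(1-\kappa a)\Big]\Big\}\le q^{-1/2}\le e^b.$$

The square bracket is at least $1/2$, which is why the bound does not depend on $y$. By (2.4), $\nu_\delta(H)\le e^{4d}$.

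Under the normalized $\nu_\delta$, the variable $\Lambda$ is a constant plus a sum as in Lemma 1, with

$$\alpha_i=q_i^{-1}\big[-a_i^2/2+b_i(1-a_i)/10\big].$$

Thus $|\alpha_i|\le1$, and $|\alpha_i|\ge1/10$ when $a_i\ge1/2$. The number $r$ of indices with $a_i\ge1/2$ is at least one, and $s_j^2\le r+\sum b_i\le5dr$. The standard deviation of $\Lambda$ is therefore at least $cs_j/\sqrt d$. Lemma 1 cancels the factor $s_j$ in (2.13), leaving

$$\gamma(A_j)\le C\sqrt d\,e^{4d}\,t\,e^{-z_j/40}. \tag{2.14}$$

It remains to sum over $j$. By (2.6), $v_{j+1}-v_j\ge h_js_j^2/2=s_j/20$. Let $j_0$ be the first index with $v_{j_0}\ge0$. For $j<j_0$, the monotonicity of the $s_j$ gives $z_j\ge(j_0-1-j)/20$.

For $j=j_0+l$ with $l\ge1$, put $\Sigma=s_{j_0}+\cdots+s_{j-1}$. Then $v_j\ge\Sigma/20$ and $\Sigma\ge ls_{j_0}\ge l/2$. Each step satisfies $s_{i+1}^2-s_i^2\le(e^{2h_i}-1)s_i^2\le s_i/2$, so

$$s_j^2\le s_{j_0}^2+\Sigma/2\le2\Sigma^2/l.$$

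Hence $z_j\ge\sqrt{l/2}/20$. It follows that $\sum_je^{-z_j/40}\le C$, and (2.14) completes the proof.

## III. ASYMPTOTIC PERFORMANCE OF THE k-NEAREST NEIGHBOR RULE

### III.1 Preliminary Remarks

Suppose that $\mu$ gives measure zero to spheres and that $k<n$. Let $\tau_n$ be distributed as the $(k+1)$st smallest of $n$ independent uniform variables on $(0,1)$. Given the distance from $x$ to its $(k+1)$st neighbor, the first $k$ neighbors, taken in random order, are independent draws from $\mu$ conditioned on the corresponding ball. This gives the familiar identity (compare [8], [11])

$$E\,\frac1k\sum_{j=1}^kf(X_{(j)})=E\,\frac1{\tau_n}\int_{B_\mu(x,\tau_n)}f\,d\mu,\qquad f\ge0. \tag{3.1}$$

Here $E\tau_n=(k+1)/(n+1)$ and $E\tau_n^{-1}=n/k$. For a bounded Borel function $f$ with values in a Euclidean space, define

$$\omega_f(s)=\int\frac1s\int_{B_\mu(x,s)}\|f(y)-f(x)\|\,\mu(dy)\,\mu(dx).$$

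**Lemma 4:** Let $\mu$ be admissible and $\epsilon>0$. There is a $K<\infty$ such that, for all sufficiently small $s$, some measure $\mu_s\le\mu$ satisfies

$$\mu_s(H)\ge1-\epsilon,\qquad\mu_s\{x:y\in B_\mu(x,s)\}\le Ks\quad\text{for all }y\in H. \tag{3.2}$$

Moreover, $\omega_f(s)\to0$ as $s\to0$ for every bounded Borel $f$.

**Proof:** Write $\mu=\sum h_j\gamma_j$. By Theorem 1 and (2.2), averaging over $B_{\gamma_j}(x,t)$ is bounded on $L_1(\gamma_j)$, uniformly in $t$. As $t\to0$, the averages of a bounded continuous function converge to that function in $L_1(\gamma_j)$. Such functions are dense, so the same holds for $h_j$.

Choose $l$ and $A$ so that $\sum_{j\le l}\int h_jI_{[2/A\le h_j\le A]}\,d\gamma_j>1-\epsilon$. For $s<1/A$ let

$$G_{j,s}=\{x:h_j(x)\le A,\ \mu(B_{\gamma_j}(x,As))\ge s\},\qquad\mu_s=\sum_{j\le l}h_jI_{G_{j,s}}\gamma_j.$$

A point with $2/A\le h_j(x)\le A$ lies in $G_{j,s}$ whenever the average of $h_j$ over $B_{\gamma_j}(x,As)$ is at least $1/A$. Hence $\mu_s(H)\ge1-\epsilon$ for small $s$. On $G_{j,s}$ we have $B_\mu(x,s)\subset B_{\gamma_j}(x,As)$. So (3.2) holds with $K=A^2\sum_{j\le l}\Gamma(\gamma_j)$.

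Finally, for bounded continuous $g$, (3.2) gives

$$\omega_f(s)\le2\epsilon\sup\|f\|+\omega_g(s)+(K+1)\int\|f-g\|\,d\mu,$$

and $\omega_g(s)\to0$ by dominated convergence. Let $s\to0$, then $g\to f$ in $L_1(\mu)$, and then $\epsilon\to0$.

### III.2 Convergence of the Conditional Risk

**Theorem 2:** Let the distribution of $X$ be admissible, let $\theta$ be bounded, and let $k_n/n\to0$. Then

$$L_n-(1+1/k_n)R^*\to0\quad\text{w.p.1}.$$

**Proof:** Let $\|\theta\|\le M$, $k=k_n$ and $v(x)=E(\|\theta-m(X)\|^2\mid X=x)$. The parameters are conditionally independent given the observations, so

$$EL_n=R^*+\frac1{k^2}\sum_{j\le k}Ev(X_{(j)})+E\Big\|\frac1k\sum_{j\le k}m(X_{(j)})-m(X)\Big\|^2.$$

Now $Ev(X)=R^*$, and $\tau_n\to0$ in probability. By (3.1) and Lemma 4,

$$|EL_n-(1+1/k)R^*|\le E\omega_v(\tau_n)+2M\,E\omega_m(\tau_n)\to0. \tag{3.3}$$

Put $\Delta_n(x)=\|\hat\theta_n(x)-m(x)\|^2\le4M^2$ and fix $\epsilon>0$. We divide the sample sizes into two classes. Constants below do not depend on $n$ or $x$.

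First consider the $n$ with $k_n\le n^{1/4}$. Let $s=n^{-2/3}$, and let $I_n(x)$ indicate that $B_\mu(x,s)$ contains at least $k$ observations. For large $n$, Chernoff's bound gives $P\{I_n(x)=0\}\le e^{-n^{1/3}/8}$. Hence $\int(1-I_n)\,d\mu$ has summable expectations and tends to zero with probability one. With $Y_n=\int\Delta_nI_n\,d\mu_s$,

$$0\le L_n-R^*-Y_n\le4M^2\Big(\epsilon+\int(1-I_n)\,d\mu\Big).$$

Replacing one data pair changes $\Delta_n(x)I_n(x)$ only if the old or the new observation lies in $B_\mu(x,s)$. By (3.2), $Y_n$ changes by at most $\rho=8M^2Ks$. The bounded differences inequality [18] gives

$$P\{|Y_n-EY_n|\ge\delta\}\le2e^{-2\delta^2/(n\rho^2)}=2e^{-c\delta^2n^{1/3}},$$

which is summable for every $\delta>0$. Along this class, therefore, $\limsup|L_n-EL_n|\le4M^2\epsilon$ with probability one.

Now consider the $n$ with $k_n>n^{1/4}$, and let $s=2k/n$. Let $G_n$ be the set of $x$ for which the $\mu$-average of $\|m-m(x)\|$ over $B_\mu(x,s)$ is at most $\epsilon$. By Lemma 4, $\mu(G_n)\to1$. For $x\in G_n$, each of the following fails with probability at most $Ce^{-ck}$:

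i) $B_\mu(x,s)$ contains at least $k$ observations;

ii) $\sum_{i\le n}\|m(X_i)-m(x)\|\,I_{[X_i\in B_\mu(x,s)]}\le3\epsilon k$;

iii) $\|\sum_{j\le k}(\theta_{(j)}-m(X_{(j)}))\|\le\epsilon k$.

The first two bounds are Chernoff bounds for sums of independent bounded nonnegative variables, with means $2k$ and at most $2\epsilon k$. The third is Hoeffding's inequality, applied to each coordinate given the observations.

When all three hold, $\Delta_n(x)\le16\epsilon^2$. So $\mu\{x\in G_n:\Delta_n(x)>16\epsilon^2\}$ has summable expectations. Along this class, $\limsup(L_n-R^*)\le16\epsilon^2$ with probability one, while $R^*/k_n\to0$. Letting $\epsilon\to0$ through a sequence and using (3.3) proves the theorem.

**Theorem 3:** Let $X$ have a Gaussian distribution $\gamma$ with $d(\gamma)<\infty$, let $E\|\theta\|^2<\infty$, and let $k_n/n\to0$. Then

$$E|L_n-(1+1/k_n)R^*|\to0.$$

**Proof:** Jensen's inequality, (3.1) and (2.2) give $EL_n\le2(1+\Gamma)E\|\theta\|^2$ for every parameter, and $\Gamma<\infty$ by Theorem 1. Let $\theta'=\theta I_{[\|\theta\|\le M]}$ and $\theta''=\theta-\theta'$, with conditional risks $L_n'$ and $L_n''$. The rule is linear in the parameters, so $|\sqrt{L_n}-\sqrt{L_n'}|\le\sqrt{L_n''}$. By the Schwarz inequality,

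$$E|L_n-L_n'|\le4(1+\Gamma)\big(E\|\theta\|^2\,E\|\theta''\|^2\big)^{1/2}.$$

As $M\to\infty$ this tends to zero uniformly in $n$, and the Bayes risk for $\theta'$ tends to $R^*$. Theorem 2 and bounded convergence give the assertion for $\theta'$, and hence for $\theta$.

### III.3 Failure of Convergence

**Theorem 4:** Let $X$ have a Gaussian distribution $\gamma$ with $d(\gamma)=\infty$, and let $0<\epsilon<1$.

a) There is a Borel set $F$ with $\gamma(F)<\epsilon$ which has the following property. If $\theta=I_F(X)$, so that $R^*=0$, then for every nondecreasing $k_n$ with $k_n/n\to0$,

$$L_n\to1-\gamma(F)\quad\text{in probability} \tag{3.4}$$

along a subsequence.

b) Suppose also that, for some $\rho>1$,

$$\frac{\#\{i:s<\lambda_i\le\rho s\}}{\log\log(1/s)}\to\infty\quad\text{as }s\to0. \tag{3.5}$$

Then $F$ can be chosen so that (3.4) holds along the whole sequence, for every $k_n$ with $k_n/n\to0$.

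**Proof:** Since $d(\gamma)=\infty$, the function $V$ is unbounded. Choose $\beta_j$ so that $V_j=V(\beta_j)$ satisfies $\sum e^{-V_j/256}<\epsilon$. Let $F$ be the union of the corresponding sets from Lemma 3.

We have $|L_n-(1-\gamma(F))|\le2\int(1-\hat\theta_n)\,d\gamma$. By (3.1),

$$E\int(1-\hat\theta_n)\,d\gamma=E\psi(\tau_n),\qquad\text{where }\ \psi(t)=\int\frac{\gamma(B(x,t)\setminus F)}t\,\gamma(dx)\le1.$$

Lemma 3 gives $\psi(t)\le C/V_j$ whenever $\log(1/t)$ lies in $\mathcal I_j=[\bar J(\beta_j),\bar J(2\beta_j)]$. By (2.6), the length of $\mathcal I_j$ is at least $V_j/3$, which tends to infinity.

If $k_n$ is nondecreasing, then $\log(n/k_n)$ tends to infinity by upward steps smaller than one. So for large $j$ there are $n_j\to\infty$ at which it is within one of the midpoint of $\mathcal I_j$. The moments given after (3.1) show that $\log(1/\tau_n)-\log(n/k_n)$ is bounded in probability. Hence $E\psi(\tau_{n_j})\to0$, proving a).

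Under (3.5), $V(2^j)/\log j\to\infty$, since $b_i\ge\rho/(1+\rho)^2$ when $1<\beta\lambda_i\le\rho$. We may then take $\beta_j=2^j$ for all sufficiently large $j$. The intervals $\mathcal I_j$ cover a half-line, so $\psi(t)\to0$ as $t\to0$. Since $\tau_n\to0$ in probability, b) follows.

### III.4 Remarks

Brownian motion in $L_2[0,1]$ has $\lambda_i=\pi^{-2}(i-\frac12)^{-2}$ and satisfies (3.5). So does every Gaussian measure whose eigenvalues are of exact order $i^{-\alpha}$, $\alpha>1$.

Smooth sample paths do not prevent the failure. The Gaussian field on $\mathbb R^l$ with covariance $e^{-|u-u'|^2}$, viewed in $L_2$ of the standard normal distribution, has eigenvalues proportional to $q^{i_1+\cdots+i_l}$ for some $q\in(0,1)$ [19, Section 4.3]. Theorems 2 and 3 apply when $l=1$, while Theorem 4b) applies when $l\ge2$.

The criterion in the question of [11] is $\limsup_{t\to0}\int f_t^2\,d\gamma<\infty$, where $f_t(y)=t^{-1}\gamma\{x:y\in B(x,t)\}$. If $d(\gamma)<\infty$ it holds, since $f_t\le\Gamma$. If $d(\gamma)=\infty$ it fails. Indeed, for large $V=V(\beta)$, Lemma 3 and the Schwarz inequality give $\int f_t^2\,d\gamma\ge(1-C/V)^2e^{V/256}$ at $t=e^{-\bar J(2\beta)}\le e^{-V/3}$.

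The limit can also fall below (1.2). Take $F$ from Theorem 4b), and let $\theta$ be zero on $F$ and an independent fair sign elsewhere. Then $m=0$, $R^*=1-\gamma(F)>0$, and $EL_n-R^*\le E\psi(\tau_n)\to0$. Here even the single-nearest neighbor rule is asymptotically optimal.

Three restrictions should be kept in mind. Distance is measured in the Hilbert norm, whereas [2] allows other metrics under its continuity assumptions. The converse concerns $\gamma$ itself, and not every distribution having a density with respect to it. For unbounded parameters, convergence is proved in the mean only.

## IV. SUMMARY

For a Gaussian observation in Hilbert space, the overlap of nearest neighbor balls is governed by the number of covariance eigenvalues that can lie within a factor of two of one another. If this number is bounded, the limit $(1+1/k)R^*$ holds with probability one for all bounded parameters, without continuity, and it survives changes of density and countable mixing. If it is unbounded, the limit fails for a parameter which the observation determines exactly.
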